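# Sharp Tracking Limits for State Constrained Model Reference Adaptive Control When the Reference Leaves the Safe Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Bhasin let the reference of a constrained model reference adaptive controller (MRAC) leave the safe set by clipping it radially. We determine how closely such a reference can actually be followed. A linear time-invariant plant with matched uncertainty starts at rest, must stay in a Euclidean ball of radius $b$, and must follow references of peak at most $a<b$ to arbitrary accuracy. We study the least worst-case tracking error over references of peak at most $\rho>b$. There is no disturbance, the reference input spans the actuated directions and has an arbitrary known bound, and the actuator is sized to that bound. The answer is governed by one plant constant $\theta$. For $\theta\le1$ it is exactly $\sqrt{\rho^2-\theta^2a^2}-\sqrt{b^2-\theta^2a^2}$, and an explicit optimization-free MRAC approaches it. For $\theta>1$ it is within a plant-dependent factor of $(\rho-b)(\rho+a)/(\rho-a)$, which is also its supremum over all plants. In particular, no causal controller achieves the accuracy of radial clipping on the plant simulated by Ghosh and Bhasin.

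## I. Introduction

A safety-critical controller should follow its reference while the reference is safe, and depart from it as little as possible otherwise. These aims conflict when the future reference is unknown, because following a safe reference closely may leave no room to react to an unsafe one.

Reference governors enforce constraints by modifying the command [2], and some need no online optimization [3]. Barrier-based command modification has been combined with adaptation [4], and exact feasibility conditions for one governor architecture were recently obtained in [5]. Anti-windup theory asks for exact reproduction of admissible responses together with an $\mathcal L_2$ bound on the deviation from other responses [6], [7]. Known impossibility results concern large disturbances [8] and unknown parameters [9]. To our knowledge, the least peak deviation from an unsafe reference, over all causal controllers that reproduce safe references, has not been determined.

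Ghosh and Bhasin [1] make a concrete proposal. Designs based on barrier Lyapunov functions (BLFs) [10] usually require a safe reference. To remove this requirement, [1] replaces the reference $x_r$ by the auxiliary reference $a x_r/\|x_r\|$ whenever $\|x_r\|\ge b$. Remark 2 and the proof of Theorem 1 there assert that the plant stays within $\xi=b-a$ of the auxiliary reference. An overshoot $\epsilon=\rho-b$ would then cost a tracking error of at most $\epsilon+2\xi$. However, a clipped reference need not be a trajectory of an underactuated plant.

We find the best guarantee that any replacement for this mechanism can give. The plant starts at rest, and the reference input spans the actuated directions. Let $E^*$ be the optimal worst-case error without disturbance, when the bound on the reference input is arbitrary and the input bound may depend on it. Our contributions are as follows.

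1. We introduce a plant constant $\theta$, the *coasting gain*. We compute $E^*$ exactly when $\theta\le1$, and up to a plant-dependent factor when $\theta>1$. For fixed $b$ and small $\epsilon,\xi$, only three orders occur:
$$
E^*\asymp\epsilon\quad(\theta<1),\qquad E^*\asymp\frac{\epsilon}{\sqrt{\epsilon+\xi}}\quad(\theta=1),\qquad E^*\asymp\frac{\epsilon}{\epsilon+\xi}\quad(\theta>1).
$$
The lower bounds hold even if the plant is known and the input is unlimited.

2. For $\theta\le1$, we give a closed-form auxiliary reference model with which a BLF-based MRAC approaches $E^*$. The closed-loop guarantee also allows small unmatched disturbances.

3. For plants whose state consists of positions and fully actuated velocities, we show that the order $\sqrt\epsilon$ persists under fixed, sufficiently large bounds on the reference and control inputs, when $\xi$ and the tolerance on safe references are $o(\epsilon)$.

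Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the essential supremum of $\|\cdot\|$ over $t\ge0$, called the peak. We write $B^\dagger=(B^TB)^{-1}B^T$ and $v_+=\max(v,0)$. The symbol $\asymp$ denotes equality up to positive factors independent of $\epsilon$ and $\xi$.

## II. Problem Formulation

Consider the plant and reference model
$$
\dot x=Ax+Bu+d,\qquad \dot x_r=A_rx_r+B_rr,\qquad x(0)=x_r(0)=0. \tag{1}
$$
The matrix $A\in\mathbb R^{n\times n}$ is unknown. The other matrices are known, $B\in\mathbb R^{n\times m}$ has full column rank, and $A_r$ is Hurwitz. Fix $P,Q>0$ with $A_r^TP+PA_r+Q=0$. The input $r$ is piecewise continuous, $\|r\|_\infty\le\bar r$, and $\|d\|_\infty\le\bar d$.

**Assumption 1.** $A+BK_x=A_r$ and $BK_r=B_r$, where $\|K_x\|\le\bar K_x$ for a known $\bar K_x>0$.

**Assumption 2.** $K_r$ is invertible.

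Assumption 1 is taken from [1]. Assumption 2 is needed only for lower bounds and holds in the example of [1].

Fix $0<a<b<\rho$, corresponding to $\bar{\mathcal X}_a,\bar{\mathcal X},\bar{\mathcal X}_r$ in [1]. For references with $\|x_r\|_\infty\le\rho$, we require the following.

**P1 (State constraint):** $\|x(t)\|<b$ for all $t\ge0$.

**P2 (Input constraint):** $\|u\|_\infty\le\bar{\mathcal U}$.

**P3 (Tracking):** $\|x-x_r\|_\infty\le E$, and $\|x-x_r\|_\infty\le\delta$ whenever $\|x_r\|_\infty\le a$.

Controllers are causal: the closed loop has a unique global solution, and reference inputs that agree on $[0,T]$ produce plant states that agree on $[0,T]$. Call $(\delta,E)$ *feasible* if, for $d=0$ and every $\bar r$, there are a finite $\bar{\mathcal U}$ and one controller satisfying P1–P3 for all admissible $K_x$. Define
$$
E^*=\lim_{\delta\downarrow0}\ \inf\{E:(\delta,E)\text{ is feasible}\}.
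$$

After an orthogonal change of coordinates, the first $n-m$ rows of $B$ vanish. Write $x=(y,z)$ with $z\in\mathbb R^m$. The first $n-m$ rows of $A$ and $A_r$ coincide, and we denote them by $[F\ \ G]$. Both the reference and the undisturbed plant satisfy
$$
\dot y=Fy+Gz. \tag{2}
$$
A *motion* is a solution $x=(y,z)$ of (2) with $z$ measurable and locally bounded. It is *from rest* if $y(0)=0$, and it *coasts* while $z=0$. The coasting gain is
$$
\theta=\sup\big\{\|e^{F\tau}y(T)\|:\ \tau,T\ge0,\ x\text{ is a motion from rest},\ \|x\|\le1\text{ on }[0,T]\big\}. \tag{3}
$$
It may be infinite, and it is zero when $m=n$.

**Remark 1.** If $F+F^T\le0$, then $\theta\le1$. If $F=0$ and $G=I_m$, the motion $y=\sin t$, $z=\cos t$ in one coordinate gives $\theta=1$. If $(F,G)$ is controllable, the endpoints in (3) contain a neighborhood of zero, so $\theta=\infty$ whenever $e^{Ft}$ is unbounded. Integrator chains of length one, two, and at least three therefore have $\theta=0$, $1$, and $\infty$, respectively.

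The results are expressed through
$$
E_\theta=\sqrt{\rho^2-\theta^2a^2}-\sqrt{b^2-\theta^2a^2}\quad(\theta\le1),\qquad \bar E=\frac{\rho+a}{\rho-a}(\rho-b).
$$

## III. Proposed Methodology

### A. Auxiliary Reference Design

Suppose that $\theta\le1$ and that $\|x_r\|\le a$ on $[0,T]$. Choose $k\in[0,1]$ and a nonnegative, nondecreasing, locally Lipschitz function $s$ on $[T,\infty)$ such that
$$
\theta^2a^2+s(t)>\|x_r(t)\|^2. \tag{4}
$$
Set $x_a=x_r$ on $[0,T]$. For $t>T$, use
$$
\dot y_a=Fy_a+Gz_a,\qquad z_a=\mu z_r,\qquad
\mu=\frac{\theta^2a^2+ks-y_a^Ty_r}{D},\qquad D=\theta^2a^2+s-\|y_r\|^2. \tag{5}
$$
Thus only the actuated coordinates are rescaled. At a frozen time, this choice of $z_a$ is a norm-preserving matrix completion in the sense of Parrott [11]. The next lemma shows that the dynamics preserve the norm bound needed for the completion.

**Lemma 1.** *Under these conditions, $x_a$ is a motion from rest on $[0,\infty)$. For all $t>T$ and $\ell\in\mathbb R$,*
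$$
\max\big\{\|x_a-\ell x_r\|^2,\ D(\ell-\mu)^2\big\}\le q_t(\ell):=\theta^2a^2(1-\ell)^2+s(t)(k-\ell)^2. \tag{6}
$$

*Proof.* By (4), $D>\|z_r\|^2$. Equation (5) is affine in $y_a$ with continuous coefficients, so its solution is global. Put $w=y_a-\mu y_r$ and $\varphi(t)=\|w\|^2-q_t(\mu)$. Completing the square in $\ell$ gives
$$
\|y_a-\ell y_r\|^2+D(\ell-\mu)^2=q_t(\ell)+\varphi(t). \tag{7}
$$
Since $\|z_a-\ell z_r\|^2=(\ell-\mu)^2\|z_r\|^2$, it follows that
$$
\|x_a-\ell x_r\|^2\le q_t(\ell)+\varphi(t). \tag{8}
$$
It therefore suffices to prove $\varphi\le0$.

By (3), $\|y_r(T)\|\le\theta a$. As $y_a(T)=y_r(T)$, this gives $\varphi(T)\le0$. The function $\varphi$ is locally Lipschitz. Because $\mu$ maximizes $\|y_a-\ell y_r\|^2-q_t(\ell)$, the terms in $\dot\mu$ cancel on differentiation. Using $z_a-\mu z_r=0$, we obtain almost everywhere
$$
\dot\varphi=2w^TFw-\dot s\,(k-\mu)^2\le2w^TFw. \tag{9}
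$$

Suppose that $\varphi$ takes a positive value. The locally Lipschitz function $\max_{[T,t]}\varphi_+$ then has positive derivative on a set of positive measure. Choose $t^*>T$ in this set at which (9) holds. Then
$$
\varphi(t^*)=\max_{[T,t^*]}\varphi>0,\qquad \dot\varphi(t^*)>0.
$$
Hence $w_*=w(t^*)$ satisfies $w_*^TFw_*>0$.

Now fix the constant $\ell=\mu(t^*)$. The signal $x_a-\ell x_r$ is a motion from rest whose $y$-component at $t^*$ is $w_*$. On $[0,T]$ its norm is at most $a|1-\ell|$. On $(T,t^*]$, by (8) and monotonicity of $s$, its squared norm is at most
$$
q_{t^*}(\ell)+\varphi(t^*)=\|w_*\|^2.
$$
This identity also gives $\theta a|1-\ell|\le\|w_*\|$. By (3) and $\theta\le1$,
$$
\|e^{F\tau}w_*\|\le\theta\max\{a|1-\ell|,\|w_*\|\}\le\|w_*\|\qquad(\tau\ge0).
$$
This contradicts $w_*^TFw_*>0$. ∎

For any $\rho_1>\rho$, take
$$
T=\inf\{t:\|x_r(t)\|>a\},\qquad s=\rho_1^2-\theta^2a^2,\qquad k=\sqrt{(b^2-\theta^2a^2)/s}.
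$$
The construction is causal, and $x_a=x_r$ if $\|x_r\|_\infty\le a$. Setting $\ell=0$ and $\ell=1$ in (6) gives
$$
\|x_a\|_\infty\le b,\qquad
\|x_a-x_r\|_\infty\le\sqrt{\rho_1^2-\theta^2a^2}-\sqrt{b^2-\theta^2a^2}. \tag{10}
$$

**Remark 2.** The proof remains valid if $\theta$ is replaced throughout by any number in $[\theta,1]$. When $F+F^T\le0$, the design can thus be used without computing (3).

For arbitrary $\theta$, we use convex interpolation with a safe continuation, a standard device of set-theoretic control [12]. Define
$$
N(y_0)=\min\{\|x\|_\infty:\ x\text{ is a motion with }y(0)=y_0\}.
$$
The motion $e^{A_rt}(y_0,0)$ is bounded, so the infimum is finite. It is attained: a minimizing sequence has a subsequence along which $z$ converges weak-$*$ in $\mathcal L_\infty$ and $y$ converges pointwise, and the peak is weak-$*$ lower semicontinuous. Linearity of (2) makes $N$ a norm, with
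$$
\|y_0\|\le N(y_0)\le M\|y_0\|,\qquad M=\sup_{t\ge0}\|e^{A_rt}\|. \tag{11}
$$

**Lemma 2.** *For any $\theta$ and $\|x_r\|_\infty\le\rho$, one can causally generate a motion from rest $x_a$ with $\|x_a\|_\infty\le b$ and $\|x_a-x_r\|_\infty\le\bar E$, such that $x_a=x_r$ whenever $\|x_r\|_\infty\le a$.*

*Proof.* Set $x_a=x_r$ up to
$$
T=\inf\{t:\max(\|x_r(t)\|,N(y_r(t)))>a\}.
$$
If $\|x_r\|_\infty\le a$, then $T=\infty$. If $T<\infty$, continuity gives $N(y_r(T))\le a$, so there is a continuation $x^\circ$ from $y_r(T)$ of peak at most $a$. After $T$, put
$$
x_a=\kappa x_r+(1-\kappa)x^\circ,\qquad \kappa=\frac{b-a}{\rho-a}.
$$
Then $\|x_a\|\le\kappa\rho+(1-\kappa)a=b$ and $\|x_a-x_r\|\le(1-\kappa)(\rho+a)=\bar E$. ∎

### B. BLF-Based Adaptive Controller

The auxiliary reference may jump, so we filter it. Choose $\sigma\in(0,b)$ and put $L=\|A_r\|\rho+\|B_r\|\bar r$, which bounds $\|\dot x_r\|$. Define
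$$
\frac{\sigma}{L}\dot x_f=-x_f+\Big(1-\frac\sigma b\Big)x_a,\qquad x_f(0)=0. \tag{12}
$$
With $e=x-x_f$, $c=\sigma^2\lambda_{\min}\{P\}$ and $\gamma>0$, we use the barrier-weighted update of [1]:
$$
u=\hat Kx+B^\dagger(\dot x_f-A_rx_f),\qquad
\dot{\hat K}=\operatorname{proj}\Big(-\frac{\gamma B^TPex^T}{c-e^TPe}\Big),\qquad \hat K(0)=0. \tag{13}
$$
Here $\operatorname{proj}$ is the standard locally Lipschitz projection [13] with inner radius $R=\sqrt m\,\bar K_x$ and outer radius $2R$. It keeps $\|\hat K\|_F\le2R$ and satisfies $\operatorname{tr}[(\hat K-K)^T(\operatorname{proj}(Y)-Y)]\le0$ whenever $\|K\|_F\le R$.

**Theorem 1.** *Let Assumption 1 hold, let $\|x_r\|_\infty\le\rho$, and let $x_a$ be a causally generated motion from rest with $\|x_a\|_\infty\le b$. Suppose that*
$$
\bar d<\sigma\,\frac{\lambda_{\min}\{Q\}}{2\lambda_{\max}\{P\}}\sqrt{\frac{\lambda_{\min}\{P\}}{\lambda_{\max}\{P\}}}. \tag{14}
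$$
*Then (12)–(13) give a global solution satisfying P1, and*
$$
\|u\|_\infty\le2Rb+\|B^\dagger\|\Big(\frac{2L}{\sigma}+\|A_r\|\Big)b,\qquad
\|x-x_r\|_\infty\le\|x_a-x_r\|_\infty+3\sigma.
$$
*Consequently $E^*\le\bar E$ for every $\theta$, and $E^*\le E_\theta$ if $\theta\le1$.*

*Proof.* The signal $x_f$ is the convolution of $(1-\sigma/b)x_a$ with a probability density of mean $\sigma/L$. It is therefore a motion from rest, and
$$
\|x_f\|\le b-\sigma,\qquad \|\dot x_f\|\le2bL/\sigma,\qquad \|x_f-x_r\|\le\|x_a-x_r\|_\infty+2\sigma.
$$
By (2), $\dot x_f-A_rx_f$ lies in the range of $B$. Hence $\dot e=A_re+B\tilde Kx+d$, where $\tilde K=\hat K-K_x$. The function
$$
V=\frac12\log\frac{c}{c-e^TPe}+\frac{\|\tilde K\|_F^2}{2\gamma}
$$
satisfies
$$
\dot V\le\frac{-\frac12e^TQe+e^TPd}{c-e^TPe}.
$$
The right side is nonpositive when
$$
e^TPe\ge c_0:=\lambda_{\max}\{P\}\Big(\frac{2\lambda_{\max}\{P\}\bar d}{\lambda_{\min}\{Q\}}\Big)^2,
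$$
and $c_0<c$ by (14). On $\{e^TPe\le c_0\}$, which contains the initial state, projection bounds $V$. Thus $V$ stays bounded, the solution is global, and $\|e\|<\sigma$. The three closed-loop bounds follow.

Finally, take $d=0$ and use Lemma 2 or (10), letting $\sigma\downarrow0$ and $\rho_1\downarrow\rho$. ∎

## IV. Feasibility Analysis

The lower bounds use two references that agree until time $T$. The first is safe, so the plant must follow it up to $T$. The second then makes a demand that the plant cannot meet. Throughout the lower-bound proofs, $d=0$, $A$ is fixed, and P2 is not used.

**Lemma 3.** *Let Assumptions 1–2 hold and let $(\delta,E)$ be feasible. Let $x^{(1)},x^{(2)}$ be motions from rest that agree on $[0,T]$ and have peaks at most $a$ and $\rho$, respectively. Then there is a motion from rest $\hat x$ with*
$$
\|\hat x\|_\infty\le b,\qquad \|\hat x-x^{(2)}\|_\infty\le E,\qquad \|\hat y(T)-y^{(2)}(T)\|\le\delta. \tag{15}
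$$

*Proof.* Extend both motions by zero to negative times and convolve them with a smooth probability density supported in $[0,1/j]$. The resulting motions $x_j^{(i)}$ vanish at zero, have bounded derivatives, obey the same peak bounds, and agree on $[0,T]$. By Assumption 2 they are references, generated by the bounded inputs $B_r^\dagger(\dot x_j^{(i)}-A_rx_j^{(i)})$.

For each $j$, choose $\bar r$ covering both inputs and a corresponding controller. Its two responses agree on $[0,T]$. The response to $x_j^{(2)}$ therefore satisfies (15) with $x_j^{(2)}$ in place of $x^{(2)}$. A subsequence of these responses converges weak-$*$, with pointwise convergence of the $y$-components. The same convergence holds for $x_j^{(2)}\to x^{(2)}$, so the limit satisfies (15). ∎

**Theorem 2.** *Let Assumptions 1–2 hold and let $0<a<b<\rho$.*

1. *If $\theta\le1$, then $E^*=E_\theta$. Moreover, every feasible pair satisfies*
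$$
E\ge\sqrt{\rho^2-\theta^2a^2}-\sqrt{b^2-(\theta a-\delta)_+^2}. \tag{16}
$$
2. *If $\theta>1$, there is a constant $C$, depending only on $(A_r,B)$, such that $\bar E/(1+2C)\le E^*\le\bar E$. Moreover, every feasible pair satisfies*
$$
\rho-b\le C\Big(\delta+\frac{\rho-a}{a}E\Big). \tag{17}
$$

*Proof.* The upper bounds are in Theorem 1. Scaling a nonzero reference to peak $\rho$ shows that every feasible pair has $E\ge\rho-b$.

*Case 1: $\theta\le1$.* A motion from rest can be continued forever by coasting without increasing its peak. In particular, the supremum in (3) is unchanged if we impose $\tau=0$.

Take $\theta'\in[0,\theta)$, or $\theta'=0$ if $\theta=0$. Choose a motion from rest with norm at most $a$ on $[0,T]$ and $\|y(T)\|=\theta'a$. Let $x^{(1)}$ continue it by coasting. Let $x^{(2)}$ use a constant $z_0$ on $(T,T+h]$ and then coast, where $\|z_0\|^2<\rho^2-\theta'^2a^2$. For small $h$, its peak is at most $\rho$.

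Lemma 3 gives $\|\hat y(T)\|\ge(\theta'a-\delta)_+$. For almost every $t\in(T,T+h)$, it also gives
$$
E\ge\|z_0\|-\|\hat z(t)\|\ge\|z_0\|-\sqrt{b^2-\|\hat y(t)\|^2}.
$$
Let $t\downarrow T$, then let $\|z_0\|$ and $\theta'$ approach their suprema. This proves (16), and $\delta\downarrow0$ gives $E^*\ge E_\theta$.

*Case 2: $\theta>1$.* We first find a motion in the unit ball that cannot be continued in that ball. By (3), some motion from rest has norm at most one until it starts coasting, and later has norm above one. Apply the running-maximum argument of Lemma 1 to $\|y\|^2-1$ during the coast. It gives a time $T_1$ at which $\|y\|$ equals the peak so far and has positive derivative. After scaling, we obtain a motion from rest $x^*$ with
$$
\|x^*\|\le1\text{ on }[0,T_1],\qquad \|y^*(T_1)\|=1,\qquad y^*(T_1)^TFy^*(T_1)>0.
$$

We claim that $N_1:=N(y^*(T_1))>1$. Otherwise, some continuation has $\|z\|^2\le1-\|y\|^2$, and the right side tends to zero as $t\downarrow T_1$. Then
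$$
\frac{d}{dt}\|y\|^2=2y^TFy+2y^TGz>0
$$
almost everywhere just after $T_1$, which forces $\|y\|>1$. This proves the claim. Note that $T_1$ and $N_1$ do not depend on the radii.

Put $g=\rho/a$. If $g>N_1$, then $E\ge\rho-b$ gives (17) for any $C\ge1/(N_1-1)$. Suppose that $g\le N_1$, and set $J=\lfloor\log N_1/\log g\rfloor\ge1$. For $0\le j\le J$, let $t_j\le T_1$ be the first time at which $N(y^*(t))=g^j$. For some $j<J$,
$$
t_{j+1}-t_j\le\frac{T_1}{J}\le\frac{2T_1\log g}{\log N_1}\le\frac{2T_1}{\log N_1}\,\frac{\rho-a}{a}. \tag{18}
$$

The motion $ag^{-j}x^*$ has norm at most $a$ on $[0,T_1]$. Along it, $N$ equals $a$ at $t_j$ and $\rho$ at $t_{j+1}$. Let $x^{(1)}$ and $x^{(2)}$ follow it until $t_j$ and $t_{j+1}$, respectively, and then use continuations that attain $N$. Their peaks are at most $a$ and $\rho$.

Apply Lemma 3 with $T=t_j$. Since $\|\hat x\|_\infty\le b$, we have $N(\hat y(t_{j+1}))\le b$. By (11) and variation of constants,
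$$
\rho-b\le N\big(y^{(2)}(t_{j+1})-\hat y(t_{j+1})\big)
\le Me^{\|F\|T_1}\big(\delta+\|G\|E\,(t_{j+1}-t_j)\big).
$$
Together with (18), this proves (17). Letting $\delta\downarrow0$ and using $E^*\ge\rho-b$ gives
$$
\bar E=(\rho-b)+2a\,\frac{\rho-b}{\rho-a}\le(1+2C)E^*.\qquad∎
$$

The three orders in the Introduction follow from the formula for $\bar E$ and from
$$
E_\theta=\frac{(\rho-b)(\rho+b)}{\sqrt{\rho^2-\theta^2a^2}+\sqrt{b^2-\theta^2a^2}}.
$$

**Remark 3.** If the actual peak of $x_r$ were known in advance, the motion $\min(1,b/\|x_r\|_\infty)\,x_r$ would reproduce safe references and have error at most $\rho-b$. The excess of $E^*$ over $\rho-b$ is thus due to causality. Parametric uncertainty does not contribute to the formula $E^*=E_\theta$.

### Special Case 1: Second-order plants

Let $n=2$, $m=1$ and $\dot y=fy+z$. For every $f$, pole placement gives a Hurwitz $A_r$ with first row $(f,1)$. In the unit ball, the largest growth rate of $|y|$ is $f|y|+\sqrt{1-y^2}$. Hence $\theta=(1+f^2)^{-1/2}$ for $f\le0$, and $\theta=\infty$ for $f>0$. All three regimes occur in this family.

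**Proposition 1.** *Under Assumptions 1–2, let $f>0$ and $\nu=(1+f^{-2})^{-1/2}$. Then*
$$
E^*\ge\frac{\rho+a}{\rho-a}(\nu\rho-b).
$$
*Consequently, the supremum of $E^*$ over all plants is $\bar E$.*

*Proof.* A motion with bounded $z$ is bounded exactly when
$$
fy(t)=-\int_0^\infty fe^{-f\tau}z(t+\tau)\,d\tau. \tag{19}
$$
In that case $\|x\|_\infty\le\|z\|_\infty/\nu$.

Set $T=(\log2)/f$, and choose $h$ with $e^{-fh}=p:=(\rho-a)/(2\rho)$. Both motions use $z=\nu a$ on $[0,T]$. Afterwards $z^{(1)}=-\nu a$, while $z^{(2)}=-\nu\rho$ on $(T,T+h]$ and $z^{(2)}=\nu\rho$ later. Formula (19) defines two motions from rest that agree on $[0,T]$ and have peaks at most $a$ and $\rho$.

Take $\hat x$ from Lemma 3. Then $\hat z-z^{(2)}\ge\nu\rho-b$ on $(T,T+h]$, and $\hat z-z^{(2)}\ge-E$ afterwards. Applying (19) to $\hat x-x^{(2)}$ at $T$ gives
$$
(1-p)(\nu\rho-b)-pE\le f\delta.
$$
Let $\delta\downarrow0$ and use $(1-p)/p=(\rho+a)/(\rho-a)$. The last assertion follows from Theorem 1 and $f\to\infty$. ∎

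### Special Case 2: Position–velocity plants with fixed input bounds

The definition of $E^*$ allows arbitrarily fast references, and the input bound in Theorem 1 grows as $\sigma\downarrow0$. The square-root order needs neither feature.

**Theorem 3.** *Let Assumptions 1–2 hold, with $F=0$, $G=I_m$ and $\rho\le2a$. Put $\Delta=\sqrt{\rho^2-a^2}$.*

1. *Suppose that a controller satisfies P1 and P3 for $d=0$ and one value $\bar r\ge(4+\|A_r\|)\|B_r^\dagger\|\rho$. Then*
$$
E+\sqrt{b^2-(a-\delta)_+^2}\ \ge\ \frac{2\Delta}{\sqrt3}-\frac b2\arcsin\frac{\Delta}{\sqrt3\,a}\ \ge\ \frac\Delta5. \tag{20}
$$
2. *For every $\bar r$ and every $\sigma\in(0,b-a]$ satisfying (14), an optimization-free MRAC satisfies P1 and*
$$
\|x-x_r\|_\infty\le\sqrt{2(\|x_r\|_\infty^2-a^2)_+}+3\sigma
$$
*for all references of peak at most $\rho$. It satisfies P2 with the following bound, which is independent of $a$ and $\sigma$:*
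$$
\bar{\mathcal U}=2Rb+\|B^\dagger\|\big(15(L+\rho)+\|A_r\|b\big).
$$

*Proof.* For the first part, use references in one position coordinate. Both follow $y_r=\frac a2(1-\cos t)$ on $[0,\pi]$, where $\|x_r\|\le a$. The first then rests at $(a,0)$. The second follows $y_r(\pi+\tau)=a\cos2\tau$ until
$$
\tau_*=\frac12\arcsin\frac{\Delta}{\sqrt3\,a},
$$
when $\|x_r\|=\rho$ and $\|z_r\|=2\Delta/\sqrt3$. It then follows $\dot z_r=-y_r$, which preserves its norm. Both references have $\|\dot x_r\|\le4\rho$, so their inputs are bounded by $\bar r$.

For the plant, put $H=\sqrt{b^2-\|y\|^2}$. By P1, $\|z\|<H$, so $|\dot H|=|y^Tz|/H\le b$. By P3 and causality, $H(\pi)\le\sqrt{b^2-(a-\delta)_+^2}$. At time $\pi+\tau_*$ we obtain
$$
E\ge\frac{2\Delta}{\sqrt3}-H(\pi)-b\tau_*.
$$
This is the first inequality in (20). The second follows from $\arcsin v\le\pi v/2$ and $b\le2a$.

For the second part, apply Lemma 1 with $\theta=1$, $T=0$, $k=0$ and
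$$
s(t)=2\Big(\max_{[0,t]}\|x_r\|^2+\sigma^2-a^2\Big)_+.
$$
Then $D\ge\|z_r\|^2+s/2+\sigma^2$, so (4) holds. By (6),
$$
\|x_a\|\le a,\qquad \|x_a-x_r\|\le\sqrt s,\qquad (1-\mu)^2\le s/D\le2.
$$
In particular, $|\mu|\le5/2$ and $\|w\|\le7\rho/2$. Almost everywhere,
$$
D\dot\mu=-\mu\dot s-w^Tz_r,\qquad
0\le\dot s\le4|z_r^T(y_r+\dot z_r)|\le4(\rho+L)\|z_r\|.
$$
Since $D\ge\|z_r\|^2$, we get $|\dot\mu|\,\|z_r\|\le10(\rho+L)+7\rho/2$. Therefore
$$
\|\dot x_a\|\le\|z_a\|+|\mu|L+|\dot\mu|\,\|z_r\|\le15(L+\rho).
$$
Also $x_a(0)=0$. Use (13) with $x_f=x_a$, omitting the filter. The proof of Theorem 1 gives $\|x-x_a\|<\sigma$, and the stated bounds follow. ∎

## V. Numerical Example

The plant simulated in [1] has $y=(x_1,x_3)$ and $z=(x_2,x_4)$, with $F=0$ and $G=I_2$. Thus $\theta=1$. We keep the radii $a=6.4$ and $b=6.5$ of [1] and allow references of peak $\rho=7$.

Staying within $\xi=0.1$ of the radially clipped reference would achieve $(\delta,E)=(0.1,0.7)$. With $\delta=0.1$, however, (16) gives
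$$
E\ge\sqrt{8.04}-1.6>1.23.
$$

The obstruction already appears at $\bar r=35$. For the reference model of [1], the two references of Theorem 3, placed in the first position coordinate, are generated by
$$
r_1=\dot z_r+5y_r+1.5z_r,\qquad r_2=y_r+1.5z_r.
$$
Substitution gives $|r_1|\le32$ and $|r_2|\le13$, and (20) gives $E>0.83$. This holds with known $A$, zero disturbance and any $\bar{\mathcal U}$, including values that satisfy condition C1 of [1]. The error bound asserted there therefore cannot hold for all references that leave the safe set.

As the tolerance on safe references tends to zero, the exact limit is
$$
E^*=\sqrt{8.04}-\sqrt{1.29}\approx1.70
$$
for an overshoot of $0.5$. The controller (5), (12), (13) approaches this value without knowing $A$.

## VI. Conclusion

For undisturbed plants starting at rest, with arbitrarily fast references and an actuator sized accordingly, the coasting gain determines the order of the cost of following an unsafe reference. When $\theta\le1$, the cost has an exact formula and is approached by an explicit auxiliary reference model combined with a BLF-based MRAC. When $\theta>1$, it is determined up to a plant-dependent factor, and it stays bounded away from zero as the overshoot and the margin shrink at the same rate. These results concern peak error. They do not address recovery after the reference returns to the safe set, the exact constant for $\theta>1$, or the exact value under prescribed $\bar r$ and $\bar{\mathcal U}$.
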